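\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lem}[theo]{Lemma}
\theoremstyle{definition}
\newtheorem{appr}{Approach}[section]
\numberwithin{equation}{section}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ii}{\mathbf{i}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\F}{\mathcal{F}}

\begin{document}
\title[A short proof for FROG-PR of analytic signals]{A short proof of uniqueness in FROG phase retrieval for analytic signals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Frequency-resolved optical gating (FROG) records the Fourier intensities of the products of a signal with its translates. A theorem of Li, Ma and Han states that a generic analytic signal of even length $N$ is determined, up to sign, integer translation and reflection, by $3N/2+1$ FROG measurements when the step $L$ is odd and $\lceil N/L\rceil\ge5$. We give a short proof. The low frequencies leave finitely many candidates for all Fourier coefficients but the last. Letting the last coefficient vary then removes all false candidates at once. The proof uses $3N/2-1$ measurements and does not depend on the parity of $L$.
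\end{abstract}
\maketitle

\section{Introduction}

Phase retrieval (PR) is the recovery of a signal from measurements whose phases have been lost. Such data can determine the signal only up to the transformations that preserve them, which are called the ambiguity of the problem. In frequency-resolved optical gating (FROG), a method for characterizing ultrashort pulses \cite{KT}, the data are as follows. Let $L\le N$ be positive integers, let $r=\lceil N/L\rceil$, and extend $\z\in\C^N$ periodically. The \textbf{$[N,L]$-FROG measurements} of $\z$ are the numbers $|\hat y_{k,m}|^2$, where
\begin{equation}\label{frog}
\hat y_{k,m}=\sum_{j=0}^{N-1}z_jz_{j+mL}\,e^{-2\pi\ii kj/N},\qquad 0\le k\le N-1,\quad 0\le m\le r-1 .
\end{equation}

Bendory, Sidorenko and Eldar \cite{BSE} studied uniqueness in FROG-PR when the power spectrum is also known. Bendory, Edidin and Eldar \cite{BEE} dispensed with the power spectrum for generic $B$-bandlimited signals with $B\le N/2$, using $3B$ measurements. For a recent convex recovery method in that setting, see \cite{P}.

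Analytic signals of even length lie just outside this class. Let $N$ be even and $\mathbf x\in\R^N$. Following Marple \cite{M}, the \textbf{analytic signal} of $\mathbf x$ is obtained by keeping the Fourier coefficients $\hat x_0$ and $\hat x_{N/2}$, doubling those between them, and setting the others to zero. Its bandwidth is in general $N/2+1$. The main theorem of Li, Ma and Han concerns these signals.

\begin{theo}[{\cite[Theorem 1.2]{LMH}}]\label{old}
For even $N$ and odd $L$ with $\lceil N/L\rceil\ge5$, a set of $3N/2+1$ $[N,L]$-FROG measurements determines a generic analytic signal in $\C^N$ up to sign, integer translation and reflection.
\end{theo}

As in \cite{BEE}, a property holds for \emph{generic} elements of a real vector space if it holds outside the zero set of a nonzero real polynomial. We prove the following statement (see Theorem \ref{main}).

\begin{theo}\label{new}
Let $N\ge6$ be even, $L<N/2$ and $L\ne N/3$. Then a fixed set of $3N/2-1$ $[N,L]$-FROG measurements determines a generic analytic signal in $\C^N$, among all analytic signals, up to sign, integer translation and reflection.
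\end{theo}

This contains Theorem \ref{old}, because $\lceil N/L\rceil\ge5$ means $N>4L$.

The proofs in \cite{BEE,LMH} identify the Fourier coefficients one at a time. At each step from the fourth on, they need three admissible delays giving three circles with noncollinear centers. They also need a separate argument to discard a false value of $\hat z_3$ \cite[Lemma 4.2]{BEE}. None of this is needed here. We intersect only two circles at each step and keep both points. The resulting finite list does not depend on $\hat z_{N/2}$. We show that a candidate which fits the data for a set of values of $\hat z_{N/2}$ of positive measure fits them for all values. Comparing the zeros of affine functions then shows that it is the true signal.

Several ingredients come from earlier work. Reading each measurement as a circle is due to \cite{BEE}. Fixing the scale by the frequency $k=2$, and passing to a relaxed problem with continuous ambiguity, are ideas of \cite[Theorems 3.4 and 3.7]{LMH}. Reducing to finitely many solutions and then separating them generically is a familiar plan in Fourier PR; see \cite{BP}. The new step is the variation of the last coefficient in Section \ref{s:vary}. The only result we quote is the Tarski--Seidenberg theorem, which serves to pass from ``almost every'' to ``generic''.

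\medskip
\noindent\textbf{Outline of the paper.} Section 2 describes the measurements and their ambiguity in terms of Fourier coefficients. Section 3 states the steps of the argument and derives the main theorem from them. The steps are proved in Section 4. Section 5 compares the result with that of \cite{LMH}.

\section{The ambiguity of FROG-PR of analytic signals}

From now on $N$ and $L$ are as in Theorem \ref{new}. Put $n=N/2\ge3$ and $w=e^{2\pi\ii L/N}$. Then $r\ge3$ and
\begin{equation}\label{w}
|w|=1,\qquad w^2\ne1,\qquad w^3\ne1 .
\end{equation}
The discrete Fourier transform (DFT) of $\z$ is given by $\hat z_k=\sum_{j=0}^{N-1}z_je^{-2\pi\ii kj/N}$. The translation $(z_{j+s})_j$ by $s\in\mathbb Z$ has DFT $(e^{2\pi\ii ks/N}\hat z_k)_k$, and the reflection $(\overline{z_{-j}})_j$ has DFT $(\overline{\hat z_k})_k$.

A signal $\mathbf x$ is real exactly when $\hat x_{N-k}=\overline{\hat x_k}$ for all $k$. Hence the analytic signals are exactly those with
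\[
\widehat{\z}=(a_0,\dots,a_n,0,\dots,0),\qquad a=(a_0,\dots,a_n)\in\A:=\R\times\C^{n-1}\times\R .
\]
For any $a\in\C^{n+1}$, set $a_l=0$ for $l\notin\{0,\dots,n\}$ and define
\[
Y_{k,m}(a)=\sum_{l\in\mathbb Z}a_la_{k-l}w^{lm}.
\]
Fourier inversion in \eqref{frog} gives $N\hat y_{k,m}=\sum\hat z_l\hat z_{l'}w^{lm}$, summed over $l+l'\equiv k\pmod N$. For an analytic signal only $0\le l,l'\le n$ contribute, so
\begin{equation}\label{freq}
N\hat y_{0,0}=|a_0|^2+|a_n|^2,\qquad N\hat y_{k,m}=Y_{k,m}(a)\quad(1\le k\le N-1).
\end{equation}

A \emph{phase change} is a map $(a_l)_l\mapsto(e^{\ii(\alpha+l\beta)}a_l)_l$ of $\C^{n+1}$, with $\alpha,\beta\in\R$. A suitable phase change gives prescribed arguments to any two nonzero entries. We write $b\sim a$ if $b$ is a phase change of $a$ or of $\bar a$. This is an equivalence relation.

\begin{prop}\label{amb}
\textup{(i)} If $b\sim a$, then $|b_l|=|a_l|$ and $|Y_{k,m}(b)|=|Y_{k,m}(a)|$ for all $l,k,m$.

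\textup{(ii)} If $a,b\in\A$, $a_0a_n\ne0$ and $b\sim a$, then the corresponding analytic signals agree up to sign, integer translation and reflection.

\textup{(iii)} If a property is invariant under phase changes and holds for generic $a\in\C^{n+1}$, then it holds for generic $a\in\A$.
\end{prop}

\begin{proof}
(i) A phase change multiplies $Y_{k,m}$ by $e^{\ii(2\alpha+k\beta)}$. The substitution $l\mapsto k-l$ gives $Y_{k,m}(\bar a)=w^{km}\overline{Y_{k,m}(a)}$.

(ii) Conjugating $a$ reflects the signal. A phase change that keeps $a_0$ and $a_n$ real has $e^{\ii\alpha}=\pm1$ and $n\beta\in\pi\mathbb Z$, that is, $\beta\in(2\pi/N)\mathbb Z$.

(iii) Suppose the property holds wherever the nonzero polynomial $H$ does not vanish. Every vector is a phase change of a vector in $\A$, so there is a phase change $g$ for which the polynomial $H\circ g$ is not identically zero on $\A$. The property holds wherever $H\circ g\ne0$.
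\end{proof}

\section{The Main Results}

Let $m_k=1$ if $w^k\ne-1$, and let $m_k=2$ otherwise. In both cases $1+w^{km_k}\ne0$. We use the measurement at $(0,0)$ and those at the $3n-2$ points of
\[
\Lambda=\{(k,0):1\le k\le N-1\}\cup\{(2,1),(2,2)\}\cup\{(k,m_k):3\le k\le n-1\}.
\]
These are $3N/2-1$ measurements in all.

We relax the problem by allowing $a_0$ and $a_n$ to be complex. For $a,b\in\C^{n+1}$, say that $b$ \emph{matches} $a$ if
\begin{equation}\label{match}
|b_0|^2+|b_n|^2=|a_0|^2+|a_n|^2,\qquad |Y_{k,m}(b)|=|Y_{k,m}(a)|\quad\text{for }(k,m)\in\Lambda .
\end{equation}
For $a,b\in\A$, this says by \eqref{freq} that the chosen measurements of the two signals agree.

Write $a'=(a_0,\dots,a_{n-1})$. The low frequencies depend on $a'$ alone:
\begin{equation}\label{low}
Y_{k,m}(a)=(1+w^{km})a_0a_k+\sum_{l=1}^{k-1}a_la_{k-l}w^{lm}\qquad(1\le k\le n-1).
\end{equation}
The high frequencies are affine in $a_n$:
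\begin{equation}\label{high}
Y_{n+j,0}(a)=2\big(a_ja_n+p_j(a')\big),\quad p_j(a'):=\frac12\sum_{l=j+1}^{n-1}a_la_{n+j-l}\qquad(0\le j\le n-1).
\end{equation}
Note that $p_j$ involves only $a_{j+1},\dots,a_{n-1}$, and that $p_{n-1}=0$. We use \eqref{low} to list the candidates and \eqref{high} to remove the false ones.

\subsection{An auxiliary result}

\begin{lem}\label{gen}
A generic $a'\in\C^n$ satisfies the following conditions.
\begin{itemize}
\item[(C1)] $a_j\ne0$ for $0\le j\le n-1$, and $p_j(a')\ne0$ for $0\le j\le n-2$.
\item[(C2)] $p_0(a')/a_0$ and $p_1(a')/a_1$ are linearly independent over $\R$.
\item[(C3)] $|1+w^{km_k}|\,|Y_{k,0}(a')|\ne2|Y_{k,m_k}(a')|$ for $2\le k\le n-1$.
\end{itemize}
\end{lem}

The proof is in Section \ref{s:gen}.

\subsection{Solutions of the relaxed problem}
In the next two propositions, $a'\in\C^n$ is fixed and satisfies (C1)--(C3). They are proved in Sections \ref{s:list} and \ref{s:vary}.

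\begin{prop}\label{list}
There is a set $\F\subset\C^n$ of at most $2^{n-2}$ vectors, depending only on $a'$, with the following properties. Every $c\in\F$ has $c_0=|a_0|$ and $c_1=|a_1|$. If $a_n\in\C$ and $b$ matches $(a',a_n)$, then $|b_n|=|a_n|$, and $b'\in\F$ after a phase change of $b$.
\end{prop}

\begin{prop}\label{vary}
For almost every $a_n\in\C$, every $b$ that matches $a=(a',a_n)$ satisfies $b\sim a$.
\end{prop}

\subsection{Determination of generic analytic signals of even length}

\begin{appr}\label{app}
\textbf{Input:} the measurements of $\z$ at $\{(0,0)\}\cup\Lambda$.\\
\textbf{Step 1:} Compute $|a_n|$ and $\F$ as in Section \ref{s:list}.\\
\textbf{Step 2:} For each $c\in\F$, intersect the circles $|y|=|a_n|$ and $2|c_0y+p_0(c)|=|Y_{n,0}(a)|$. Among the resulting vectors $b=(c,y)$, choose one that satisfies \eqref{match}.\\
\textbf{Step 3:} Make $b_0$ and $b_n$ real by a phase change.\\
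\textbf{Output:} the signal with DFT $(b,0,\dots,0)$.
\end{appr}

\begin{theo}\label{main}
Let $\z\in\C^N$ be a generic analytic signal. Every analytic signal with the same FROG measurements as $\z$ at $\{(0,0)\}\cup\Lambda$ equals $\z$ up to sign, integer translation and reflection. Approach \ref{app} produces such a signal.
\end{theo}

\begin{proof}
The Tarski--Seidenberg theorem \cite[Proposition 2.2.4]{BCR} says the following. If a subset of $\R^d$ is defined from real polynomial equations and inequalities by finitely many logical connectives and quantifiers over real variables, then it is a Boolean combination of finitely many sets $\{h_i>0\}$, where the $h_i$ are nonzero polynomials. This applies to
\[
E=\{a\in\C^{n+1}:\text{some }b\not\sim a\text{ matches }a\},
\]
since $e^{\ii\alpha}$ and $e^{\ii\beta}$ can be treated as complex variables of modulus one. In particular $E$ is measurable, and it is null by Lemma \ref{gen}, Proposition \ref{vary} and Fubini's theorem. A point of $E$ at which no $h_i$ vanishes would be interior to $E$, so $\prod_ih_i$ vanishes on $E$.

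Thus a generic $a\in\C^{n+1}$ lies outside $E$ and has $a_0a_n\ne0$. By Proposition \ref{amb}(i) and (iii), the same holds for generic $a\in\A$. Proposition \ref{amb}(ii) now gives the uniqueness.

By the same transfer, a generic $a\in\A$ satisfies (C1)--(C3), which are invariant under phase changes. It also satisfies $|Y_{n,0}(a)|\ne2|a_0a_n|$, as $a=(1,\dots,1)$ shows. The two circles in Step 2 then have different radii, so only finitely many vectors are tested. A phase change of $a$ is among them. Hence the search succeeds, and the output is an analytic signal with the given measurements.
\end{proof}

\section{The Proofs}

\subsection{Proof of Lemma \ref{gen}}\label{s:gen}
After clearing denominators or squaring, each condition says that certain real polynomials do not vanish. So it suffices to give an example for each. For $a'=(\ii,1,\dots,1)$ we have $p_j(a')=(n-1-j)/2$, and (C1) and (C2) hold because $n\ge3$.

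For (C3), fix $k$ and put $u=w^{m_k}\ne1$. Then
\begin{equation}\label{diff}
(1+u^k)Y_{k,0}(a')-2Y_{k,m_k}(a')=\sum_{l=1}^{k-1}(1-u^l)(1-u^{k-l})\,a_la_{k-l}.
\end{equation}
The coefficient for $l=1$ is nonzero unless $u^{k-1}=1$. In that case $k\ge3$ and $u^k\ne1$, so $u=w$, and the coefficient for $l=2$ is $(1-w^2)(1-w^{-1})\ne0$. The terms $l$ and $k-l$ are equal and cannot cancel. We can therefore choose $a_1,\dots,a_{k-1}$ so that \eqref{diff} is nonzero. Take $a_0=1$ and choose $a_k$ so that $Y_{k,0}(a')=0$. Then $Y_{k,m_k}(a')\ne0$, as required. \qed

\subsection{Proof of Proposition \ref{list}}\label{s:list}
Let $b$ match $a$. We have
\[
|Y_{2,m}(b)|^2=|2b_0b_2\,\Re(w^m)+b_1^2|^2 .
\]
By \eqref{w}, the numbers $1,\Re(w),\Re(w^2)$ are distinct. So the data at $(2,0),(2,1),(2,2)$ determine the polynomial $s\mapsto|2b_0b_2s+b_1^2|^2$ in the real variable $s$, which has degree at most two. Its constant term gives $|b_1|=|a_1|\ne0$. Then $|Y_{1,0}(b)|=2|b_0b_1|$ gives $|b_0|=|a_0|$, and the first equation of \eqref{match} gives $|b_n|=|a_n|$.

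Let $\F$ be the set of $c\in\C^n$ such that $c_0=|a_0|$, $c_1=|a_1|$ and
\[
|Y_{k,m}(c)|=|Y_{k,m}(a')|\qquad(2\le k\le n-1,\ m\in\{0,m_k\}).
\]
The phase change that makes $b_0$ and $b_1$ positive puts $b'$ in $\F$. Once $c_0,\dots,c_{k-1}$ are given, \eqref{low} places $c_k$ on two circles, of radii
\[
\frac{|Y_{k,0}(a')|}{2|a_0|}\qquad\text{and}\qquad\frac{|Y_{k,m_k}(a')|}{|1+w^{km_k}|\,|a_0|}.
\]
These radii differ by (C3), so the circles have at most two common points. Hence $\#\F\le2^{n-2}$. \qed

\subsection{Proof of Proposition \ref{vary}}\label{s:vary}
For each $c\in\F$, consider the following system in $(x,y)\in\C^2$:
\begin{equation}\label{sys}
|x|^2=|y|^2,\qquad |a_jx+p_j(a')|^2=|c_jy+p_j(c)|^2\quad(0\le j\le n-1).
\end{equation}

\subsubsection{The exceptional values of $a_n$}
For $j=0,1$, put $P_j=p_j(a')/a_j$ and $Q_j=p_j(c)/c_j$. Since $|c_j|=|a_j|$ for these $j$, a solution of \eqref{sys} satisfies $|x+P_j|^2=|y+Q_j|^2$. Subtracting $|x|^2=|y|^2$ gives
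\[
2\Re(x\overline{P_j})=2\Re(y\overline{Q_j})+|Q_j|^2-|P_j|^2\qquad(j=0,1).
\]
By (C2), these two equations say that $x=S_c(y)$ for a real-affine map $S_c:\C\to\C$.

Let $Z_c$ be the set of $y$ for which $(S_c(y),y)$ solves \eqref{sys}. It is the common zero set of some polynomials in $\Re y$ and $\Im y$. So either $Z_c=\C$ or $Z_c$ is null, and in the second case its affine image $S_c(Z_c)$ is null too. Since $\F$ is finite,
\[
X=\{0\}\cup\bigcup_{c\in\F,\ Z_c\ne\C}S_c(Z_c)
\]
is a null set. It depends only on $a'$.

\subsubsection{All other values of $a_n$}
Let $a_n\notin X$ and let $b$ match $a$. By Proposition \ref{list} and \eqref{high}, we may assume that $c=b'\in\F$ and that $(a_n,b_n)$ solves \eqref{sys}. Then $a_n=S_c(b_n)\in S_c(Z_c)$, which forces $Z_c=\C$.

In particular $|S_c(y)|=|y|$ for all $y$. So $S_c$ is a linear isometry of the plane, that is, $S_c(y)=\zeta y$ or $S_c(y)=\zeta\bar y$ with $|\zeta|=1$. In the first case $(ta_n,tb_n)$ solves \eqref{sys} for every $t\in\C$. In the second case $(ta_n,\bar tb_n)$ does, and we replace $b$ by $\bar b$. As $p_j$ has real coefficients, in both cases we obtain
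\begin{equation}\label{all}
|a_ja_nt+p_j(a')|=|b_jb_nt+p_j(b')|\qquad(t\in\C,\ 0\le j\le n-1).
\end{equation}

We know that $|b_n|=|a_n|\ne0$, so the case $j=n-1$ gives $|b_{n-1}|=|a_{n-1}|$. A phase change of $b$ multiplies both terms on the right of \eqref{all} by the same unimodular number. We may therefore assume that $b_n=a_n$ and $b_{n-1}=a_{n-1}$.

Now let $j\le n-2$, and suppose that $b_l=a_l$ for all $l>j$. Then $p_j(b')=p_j(a')$, which is nonzero by (C1). At $t=-p_j(a')/(a_ja_n)$, equation \eqref{all} reads
\[
0=|p_j(a')|\,|1-b_j/a_j|,
\]
so $b_j=a_j$. By downward induction $b=a$. We altered $b$ only by phase changes and conjugation, so the original vector satisfies $b\sim a$. \qed

\section{A final remark}

The parity of $L$ played no role, so Theorem \ref{new} also gives uniqueness for even $L$, the case left open in \cite[Section 5]{LMH}. That paper computes with $w=e^{2\pi\ii/r}$, which agrees with our $w$ when $L$ divides $N$. We used only \eqref{w}, so the proof applies to that choice of $w$ as well whenever $r\ge4$.

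Our measurements are not at the same positions as those of \cite{LMH}, and working with two circles avoids a difficulty there. If $N=6L\ge18$ and $k=9$, then $1+w^{km}=0$ for odd $m$, while $m=2$ and $m=4$ give the same measurement. The three circles required in \cite[Remark 3.2(2) and Approach 3.2]{LMH} are then not available. The argument above covers this case without change. The price is computational: Approach \ref{app} may test $2^{N/2-1}$ vectors, whereas the recursion of \cite{LMH}, where it applies, finds the coefficients in turn.

\end{document}
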